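\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\sect}[2]{\bigskip\noindent #1.\ \ \underline{#2}.\par\nopagebreak\medskip}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Z}{\mathbb{Z}}
\begin{document}

\begin{center}
{\large UNIFORM CONTINUITY OF THE WONHAM FILTER IN THE OBSERVATION:

\medskip
A DICHOTOMY FOR GENERIC SIGNAL LEVELS}

\bigskip
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

This note starts from Zakai \cite{Z} and asks whether a uniformly small error in the observed path always causes a small error in the optimal filter. The signal is an irreducible finite-state jump process with a positive initial distribution, and the observation is scalar. When the differences between the signal levels are all distinct, the answer is yes exactly when the signal can jump directly from its lowest level to its highest and back. Earlier work, and the cases left undecided, are discussed in Section VII.

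\sect{I}{The problem and the results}

Let $x(t)$ be an irreducible Markov jump process with levels $a_1<\dots<a_K$, $K\ge2$, and rates $\nu_{ij}$, and put $\nu_i=\sum_{j\ne i}\nu_{ij}$. We assume throughout that $p_j(0)={\rm Prob}\{x(0)=a_j\}>0$ for all $j$. The observation is
\[
dy(t)=x(t)\,dt+\beta\,dw(t),\qquad y(0)=0,
\]
where $\beta>0$ and $w$ is a standard Brownian motion independent of $x$. Dividing $x$ and $y$ by $\beta$, we take $\beta=1$.

Let $D={\rm diag}(a_1,\dots,a_K)$. Let $A$ be the matrix with $A_{ji}=\nu_{ij}$ for $i\ne j$ and $A_{jj}=-\nu_j-a_j^2/2$, and put
\[
A(\eta)=e^{-\eta D}Ae^{\eta D},\qquad A(\eta)_{ji}=A_{ji}\,e^{-\eta(a_j-a_i)} .
\]
A \emph{record} is a locally bounded real Borel function of time. For a record $y$ let $\Phi_y(s,t)$ solve $\partial_t\Phi=A(y(t))\Phi$ with $\Phi(s,s)=\Id$, and set
\begin{equation}\label{def}
\begin{gathered}
\Psi_y(s,t)=e^{y(t)D}\,\Phi_y(s,t)\,e^{-y(s)D},\\
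\psi(t;y)=\Psi_y(0,t)\,p(0),\qquad p(t;y)=\psi(t;y)/\|\psi(t;y)\| .
\end{gathered}
\end{equation}
Here $\|\cdot\|$ is the $\ell^1$ norm, so two probability vectors are at distance at most $2$. When $y$ is the observed process, It\^o's formula shows that $\psi$ solves the linear equation (8) of \cite{Z}. Hence $p_j(t;y)$ is the conditional probability that $x(t)=a_j$. Formula \eqref{def} is Clark's pathwise form of the filter \cite{C}.

The matrices $\Psi_y$ are nonnegative and satisfy $\Psi_y(r,t)=\Psi_y(s,t)\Psi_y(r,s)$. They do not change when a constant is added to $y$. Gronwall's inequality gives the following continuity property:
\begin{equation}\label{cont}
\begin{gathered}
\text{if $y_n\to y$ boundedly, in measure on $[s,t]$, and at $s$ and $t$,}\\
\text{then $\Psi_{y_n}(s,t)\to\Psi_y(s,t)$.}
\end{gathered}
\end{equation}

A physical filter never receives $y$ exactly. A computer, for instance, may receive $[y]_\delta$, the record rounded at each instant to the nearest multiple of $\delta$. (The rule for ties will play no part.) The problem is to decide when the resulting error is small for all records and all times.

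A \emph{jump} is a pair $i\to j$ with $\nu_{ij}>0$, and its \emph{length} is $|a_j-a_i|$. Let $\Delta$ be the greatest length of a jump. We say that the signal has a \emph{ladder} if
\begin{itemize}
\item the levels include a progression $a_1,\ a_1+\Delta,\ a_1+2\Delta,\dots,a_K$, and
\item the jumps of length $\Delta$ are exactly the transitions, in both directions, between consecutive members of this progression.
\end{itemize}
Every signal with $\nu_{1K}\nu_{K1}>0$ has a ladder, consisting of one step. So does every birth and death process with equally spaced levels.

\begin{theorem}\label{T1}
If the signal has a ladder, there are constants $C,\gamma>0$, depending only on the levels, the rates and $p(0)$, such that for all $t\ge0$ and all records $y,z$
\begin{equation}\label{main}
\|p(t;y+z)-p(t;y)\|\le C\sup_{0\le s\le t}e^{-\gamma(t-s)}\,|z(t)-z(s)| .
\end{equation}
In particular $\sup_t\|p(t;[y]_\delta)-p(t;y)\|\le C\delta$ for every record $y$.
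\end{theorem}

Below, uniform continuity of $p(t;\cdot)$ refers to the continuous records on $[0,t]$ with $y(0)=0$, with the supremum norm.

\begin{theorem}\label{T2}
Suppose that the longest upward jump is unique and is not $1\to K$, or that the longest downward jump is unique and is not $K\to1$. Then:

{\rm(a)} $p(t;\cdot)$ is not uniformly continuous for any $t>0$.

{\rm(b)} If $y$ is the observed process, then for every $\delta>0$, almost surely,
\[
\limsup_{t\to\infty}\|p(t;[y]_\delta)-p(t;y)\|=2 .
\]
\end{theorem}

If the differences $a_j-a_i$, $i<j$, are distinct, the longest jump in each direction is unique. For levels outside finitely many hyperplanes the two theorems therefore cover every choice of rates.

\begin{corollary}
Let the differences $a_j-a_i$, $i<j$, be distinct. The following are equivalent:

{\rm(i)} $\nu_{1K}>0$ and $\nu_{K1}>0$;

{\rm(ii)} the bound \eqref{main} holds for some $C,\gamma>0$;

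{\rm(iii)} $p(t;\cdot)$ is uniformly continuous for some $t>0$;

{\rm(iv)} for some $\delta>0$ the observed process satisfies $\sup_t\|p(t;[y]_\delta)-p(t;y)\|<2$ with positive probability.
\end{corollary}

For arbitrary levels and two-way jumps, the ladder is exactly the condition under which the filter is uniformly continuous whatever the rates.

\begin{theorem}\label{T3}
Fix the levels and the set of jumps, and suppose that $j\to i$ is a jump whenever $i\to j$ is. If there is no ladder, then for a nonempty open set of positive rates on these jumps, $p(t;\cdot)$ is not uniformly continuous for any $t>0$. If no path of jumps of length $\Delta$ joins $1$ to $K$, this holds for Lebesgue almost all such rates.
\end{theorem}

\sect{II}{Estimates on one block}

In Sections II and III the signal has a ladder, and $\Lambda$ is the set of states on it. Inequalities and absolute values of vectors and matrices are taken entry by entry.

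Put $\lambda_j=(a_j-a_1)/(a_K-a_1)$. For a positive vector $u$ define
\[
\chi_j(u)=u_1^{1-\lambda_j}\,u_K^{\lambda_j},\qquad W(u)=\max_j\frac{u_j}{\chi_j(u)}\ \ge1 .
\]
Each $\chi_j(u)$ lies between $u_1$ and $u_K$. We measure errors against $\chi$ because it follows a sudden change of the record exactly:
\begin{equation}\label{cov}
\chi(e^{cD}u)=e^{cD}\chi(u)\qquad\text{for all real }c .
\end{equation}

Time will be measured by a clock that depends on the record. For an interval $I$ let
\[
\alpha(I)=\int_Ie^{\Delta y(r)}dr\int_Ie^{-\Delta y(r)}dr\ \ge|I|^2 .
\]
Call $I$ a \emph{block} if $\alpha(I)\le1$, and a \emph{full block} if $\alpha(I)=1$.

\begin{lemma}\label{L1}
There are constants $C_0\ge1$ and $0<\rho<1$, depending only on the levels and rates, with the following property. Let $y,z$ be records, $I=[s,t]$ a block for $y$, and $u$ a positive vector. Put $\Psi=\Psi_y(s,t)$, $v=\Psi u$ and $\Psi'=\frac{d}{d\theta}\Psi_{y+\theta z}(s,t)\big|_{\theta=0}$. Then
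\begin{equation}\label{b1}
\Psi\chi(u)\le C_0\,\chi(v),\qquad |\Psi'|\,\chi(u)\le C_0\,(\osc_Iz)\,\chi(v).
\end{equation}
If $I$ is full, there is $o\in\{1,K\}$ such that, with $f=u_oe_o$ and $e_o$ the $o$-th unit vector,
\begin{align}
\Psi\chi(u)&\le\rho\,\chi(v)+C_0\,\Psi f,\label{b2}\\
v_j&\le C_0\,W(u)\,(\Psi f)_j\qquad(j=1,K),\label{b3}\\
W(v)&\le\rho\,W(u)+C_0 .\label{b4}
\end{align}
\end{lemma}

\begin{proof}
We may assume $s<t$. In this proof $C$ and the positive numbers $c_0,c_1$ depend only on the levels and rates.

\emph{Centering.} For any real $c$,
\[
\Psi=e^{(y(t)-c)D}\,P\,e^{-(y(s)-c)D},\qquad P=\Phi_{y-c}(s,t).
\]
Define $P'$ from $\Psi'$ by the same relation. By \eqref{cov} we may replace $\Psi,\Psi',u,v$ by $P$, $P'$, $e^{-(y(s)-c)D}u$, $e^{-(y(t)-c)D}v$. We keep the names $u,v$ for the new vectors.

Let $n_\pm=\int_Ie^{\mp\Delta(y-c)}dr$, so that $n_+n_-=\alpha(I)\le1$. The values of $c$ for which $n_+\le1$ and $n_-\le1$ form a nonempty compact interval, with $n_+=1$ at its right end and $n_-=1$ at its left end. The ratio $u_K/u_1$ increases with $c$. Choose the point of this interval nearest to the value of $c$ that makes $u_K=u_1$. Then
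\begin{equation}\label{three}
u_1=u_K,\quad\text{or}\quad u_1>u_K\text{ and }n_+=1,\quad\text{or}\quad u_K>u_1\text{ and }n_-=1 .
\end{equation}
For a full block, $n_+=n_-=1$.

\emph{Upper bounds.} By H\"older's inequality,
\begin{equation}\label{hold}
\int_Ie^{-d(y-c)}dr\le|I|^{1-|d|/\Delta}\le1\qquad(|d|\le\Delta).
\end{equation}
So the entries of $A(y-c)$ have bounded absolute integrals over $I$, and the entries of $\Phi_{y-c}$ are at most $C$ on every subinterval of $I$. Subtracting a constant from $z$, we may assume $z(s)=0$. Then
\[
P'=z(t)DP+\int_s^tz(r)\,\Phi_{y-c}(r,t)\,\frac{dA}{d\eta}\big(y(r)-c\big)\,\Phi_{y-c}(s,r)\,dr ,
\]
and by \eqref{hold} the entries of $|P'|$ are at most $C\osc_Iz$.

\emph{Lower bounds.} Let $\omega=\max_j|A_{jj}|$ and let $\nu_*$ be the least positive rate. Since $A(\eta)+\omega\,\Id\ge0$, all terms in the series of iterated integrals for $e^{\omega|I|}P$ are nonnegative. The first term gives $P_{jj}\ge e^{-\omega|I|}$. All upward steps of the ladder carry the same factor $e^{-\Delta(y-c)}$. So if $j$ is $r$ steps above $i$ on the ladder,
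\[
P_{ji}\ge e^{-\omega}(\nu_*n_+)^r/r!\,,\qquad\text{and likewise}\qquad P_{ij}\ge e^{-\omega}(\nu_*n_-)^r/r!\,.
\]
In each case of \eqref{three} we get $\min(v_1,v_K)\ge c_0\max(u_1,u_K)$. Hence
\begin{equation}\label{all}
\chi_j(v)\ge c_0\,\chi_i(u)\qquad\text{for all }i,j .
\end{equation}
Together with the upper bounds this proves \eqref{b1}.

From now on $I$ is full. Decreasing $c_0$ if necessary, we have $P_{ji}\ge c_0$ for all $i,j\in\Lambda$. Let $u_o$ be the larger of $u_1,u_K$. For $j=1,K$ we have $v_j\le W(u)(P\chi(u))_j\le CW(u)u_o$ and $(Pf)_j\ge c_0u_o$. This proves \eqref{b3}.

\emph{Splitting of $P$.} We claim that there is a set $\Sigma\supset\Lambda$ such that
\begin{equation}\label{split}
P_{ji}\ge c_1\quad(i,j\in\Sigma),\qquad P^0\chi(u)\le\rho\,\chi(v).
\end{equation}
Here $P=P^1+P^0$, where $P^1$ agrees with $P$ on $\Sigma\times\Sigma$ and vanishes elsewhere. Let $\tau\in(0,1)$ be a small constant, chosen below.

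Suppose first that $|I|<\tau$, and take $\Sigma=\Lambda$. All jumps other than the ladder steps are shorter than $\Delta$. By \eqref{hold}, their entries in $A(y-c)$, and also the diagonal entries, have absolute integrals at most $C\tau^\vartheta$ for a fixed $\vartheta>0$. Deleting all these entries changes $P$ by at most $C\tau^\vartheta$, and produces a matrix that agrees with $\Id$ outside $\Lambda\times\Lambda$. Using \eqref{all}, we obtain
\[
(P^0\chi(u))_j\le \mathbf 1_{\{j\notin\Lambda\}}\,\chi_j(u)+C\tau^\vartheta\chi_j(v).
\]
If $\bar o$ is the other member of $\{1,K\}$, then
\[
v_o\ge e^{-\omega\tau}u_o,\qquad v_{\bar o}\ge e^{-\omega\tau}u_{\bar o}+c_0u_o\ge e^{-\omega\tau}(1+c_0)\,u_{\bar o}.
\]
Put $\lambda_*=\min(\lambda_2,1-\lambda_{K-1})>0$. For $1<j<K$ it follows that $\chi_j(v)\ge e^{-\omega\tau}(1+c_0)^{\lambda_*}\chi_j(u)$. Thus \eqref{split} holds with
\[
\rho=e^{\omega\tau}(1+c_0)^{-\lambda_*}+C\tau^\vartheta .
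\]
The constants here do not depend on $\tau$, and we fix $\tau$ so that $\rho<1$.

Suppose next that $|I|\ge\tau$. Since $\int_Ie^{\Delta|y-c|}dr\le2$, we have $e^{\Delta|y-c|}\le4/\tau$ on a subset of $I$ of measure at least $\tau/2$. On this subset every jump has an entry at least $\nu_*\tau/4$ in $A(y-c)$. A path of $r<K$ jumps from $i$ to $j$ therefore gives $P_{ji}\ge e^{-\omega}(\nu_*\tau^2/8)^r/r!$. By irreducibility, \eqref{split} holds with $\Sigma$ the set of all states and $P^0=0$. The claim is proved.

For $j\in\Sigma$ we now have
\begin{gather*}
(P^1\chi(u))_j\le Cu_o\le (C/c_1)(Pf)_j,\\
(P^1u)_j\le C\sum_{i\in\Sigma}u_i\le(C/c_1)\min(v_1,v_K)\le(C/c_1)\,\chi_j(v).
\end{gather*}
The other rows of $P^1$ vanish. The first line and \eqref{split} give \eqref{b2}. The second line and $P^0u\le\rho W(u)\chi(v)$ give \eqref{b4}.
\end{proof}

\sect{III}{The Lipschitz bound for $p(t)$}

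We prove Theorem \ref{T1}. Fix $t,y,z$. Working backwards from $t$, cut off full blocks for as long as this is possible. Each has length at least $\exp(-\Delta\sup_{[0,t]}|y|)$, so the procedure stops. It divides $[0,t]$ into consecutive blocks $I_0,I_1,\dots,I_N$ of length at most $1$, of which $I_1,\dots,I_N$ are full.

Let $\Psi_n,\Psi_n'$ be the matrices of Lemma \ref{L1} for $I_n$. Let $u^n$ be the value of $\psi(\cdot\,;y)$ at the right end of $I_n$, let $u^{-1}=p(0)$, and put $\chi^n=\chi(u^n)$. By \eqref{b1} on $I_0$ and \eqref{b4} on the other blocks,
\begin{equation}\label{W}
W(u^n)\le W_*:=C_0W(p(0))+C_1\quad(-1\le n\le N),\qquad C_1:=\frac{C_0}{1-\rho}.
\end{equation}
Choose an integer $m\ge1$ with $\rho^m(4C_1W_*+1)\le\frac12$, and put
\[
\kappa=\frac1{C_1W_*(C_0W_*)^m}\le1,\qquad\varepsilon=\frac{\kappa}{4C_1}\le1 .
\]
Multiples of $u^n$ do not affect the normalized filter, so we use the seminorms
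\[
\|\xi\|_n=\min_{b\in\mathbb R}\ \max_j\frac{|\xi_j-b\,u^n_j|}{u^n_j+\varepsilon\chi^n_j}.
\]

\begin{lemma}\label{L2}
For $0\le n\le N-m$ and every vector $\xi$,
\[
\|\Psi_{n+m}\cdots\Psi_{n+1}\xi\|_{n+m}\le(1-\kappa/4)\,\|\xi\|_n .
\]
\end{lemma}

\begin{proof}
To simplify the indices take $n=0$, and put $T=\Psi_m\cdots\Psi_1$. Let $f^l$ be the vector $f$ of Lemma \ref{L1} for the block $I_{l+1}$ and the vector $u^l$. Iterating \eqref{b2} gives
\[
T\chi^0\le\rho^m\chi^m+C_0\sum_{l=0}^{m-1}\rho^l\,\Psi_m\cdots\Psi_{l+1}f^l .
\]
We estimate the sum in two ways. First, $f^l\le u^l$, so
\begin{equation}\label{drift}
T\chi^0\le\rho^m\chi^m+C_1u^m .
\end{equation}
Second, \eqref{b3} gives $f^l\le C_0W_*\Psi_lf^{l-1}$ for $l\ge1$, so
\[
T\chi^0\le\rho^m\chi^m+C_1(C_0W_*)^m\,Tf^0 .
\]
Since $u^m=Tu^0\le W_*T\chi^0$, it follows that
\begin{equation}\label{minor}
Tf^0\ge\kappa\,(u^m-W_*\rho^m\chi^m).
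\end{equation}

It suffices to treat $\xi$ with $|\xi|\le u^0+\varepsilon\chi^0$. Write $\xi=\xi^1+\xi^2$ with $|\xi^1|\le u^0$ and $|\xi^2|\le\varepsilon\chi^0$. Changing all signs if necessary, we may assume that $\xi^1$ is nonnegative at the one coordinate where $f^0\ne0$. Then $f^0-u^0\le\xi^1\le u^0$, and \eqref{minor} gives
\[
|T\xi^1-\tfrac\kappa2u^m|\le(1-\tfrac\kappa2)\,u^m+\kappa W_*\rho^m\chi^m .
\]
Adding the bound for $T\xi^2$ that comes from \eqref{drift}, we get
\begin{align*}
|T\xi-\tfrac\kappa2u^m|&\le(1-\tfrac\kappa2+\varepsilon C_1)\,u^m+(\kappa W_*+\varepsilon)\rho^m\chi^m\\
&\le(1-\tfrac\kappa4)\,u^m+\tfrac\varepsilon2\chi^m\ \le\ (1-\tfrac\kappa4)(u^m+\varepsilon\chi^m).\qedhere
\end{align*}
\end{proof}

By \eqref{b1}, one block multiplies the seminorm by at most $C_0$. Define $\gamma$ by $e^{-2\gamma m}=1-\kappa/4$. Then
\[
\|\Psi_N\cdots\Psi_{n+1}\xi\|_N\le Ce^{-2\gamma(N-n)}\|\xi\|_n\qquad(0\le n\le N),
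\]
where from now on $C$ may also depend on $p(0)$.

The derivative of $\psi(t;y+\theta z)$ at $\theta=0$ is
\[
\psi'=\sum_{n=0}^N\Psi_N\cdots\Psi_{n+1}\,\Psi_n'u^{n-1}.
\]
By \eqref{b1} and \eqref{W}, $\|\Psi'_nu^{n-1}\|_n\le\varepsilon^{-1}C_0W_*\osc_{I_n}z$. Let $Z$ be the supremum in \eqref{main}. Every point of $I_n$ is within $N-n+1$ of $t$, so $\osc_{I_n}z\le2Ze^{\gamma(N-n+1)}$. Summing over $n$ gives $\|\psi'\|_N\le CZ$.

For any $b$, with $\xi=\psi'-b\psi$, the derivative of the normalized filter is $p'=(\xi-p\sum_j\xi_j)/\|\psi\|$. Since $\chi_j(\psi)\le\|\psi\|$,
\[
\|p'\|\le2(1+K)\,\|\psi'\|_N\le CZ .
\]
The constant does not depend on $t$, $y$ or $z$. Applying this bound at each record $y+\theta z$ and integrating over $0\le\theta\le1$ proves Theorem \ref{T1}. \qed

\medskip
The estimate \eqref{W} has a consequence of its own. It gives $p_j\le W_*\,p_1^{1-\lambda_j}p_K^{\lambda_j}$ for all records and times. Hence, when there is a ladder, $p_j\le W_*/(1+W_*)$ for $1<j<K$: no observation can make the filter arbitrarily sure of an intermediate level.

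\sect{IV}{The accumulation of rounding errors}

We prove Theorem \ref{T2}. The plan is to find a record along which the filter keeps two hypotheses apart, while successive rounding errors all favor the same one.

Replacing $(x,y)$ by $(-x,-y)$ if necessary, we may assume that the longest upward jump $i\to k$ is unique and that $(i,k)\ne(1,K)$. The indices $i,k$ are fixed in this section. Note that $k\ne1$. Fix $\delta>0$, write $[y]$ for $[y]_\delta$, and put
\[
d=a_k-a_i,\qquad q=e^{d\delta/4}>1,\qquad O=\{1,K\}\setminus\{k\}.
\]
Let $E_{jl}$ denote the matrix units.

A step function on a compact interval is \emph{admissible} if its values are within $\delta/4$ of $\delta\Z$ and its two end values belong to $\delta\Z$. Steps at the end points are allowed. In the matrix $\Psi_y$ of the whole interval, a plateau of duration $\tau$ contributes a factor $e^{\tau A}$ and a step of size $s$ contributes a factor $e^{sD}$.

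Let $\cS_T$ be the closure of the set of pairs $(c\Psi_y,\hat c\Psi_{[y]})$, where $c,\hat c>0$ and $y$ is admissible with duration at most $T$. Admissible records can be concatenated after a shift by a multiple of $\delta$, so $\cS_T\cS_{T'}\subset\cS_{T+T'}$. Put $\cS=\bigcap_{T>0}\cS_T$.

\begin{lemma}\label{L3}
For $o\in O$ and $\zeta>0$ let $R_o(\zeta)=E_{oo}+\zeta E_{ki}$. Then
\[
\big(R_o(\mu\zeta),\,R_o(\zeta)\big)\in\cS\qquad\text{for }\mu=q\text{ and for }\mu=1/q .
\]
\end{lemma}

\begin{proof}
Write $\mu=e^{\eta d}$ with $\eta=\pm\delta/4$. Let $S>0$ and $h\in\delta\Z$. Take a record of duration $\tau=Se^{-hd}/\nu_{ik}$ which is $0$ at its ends and $-h-\eta$ in between. Rounding replaces $\eta$ by $0$. Every jump $l\to j$ other than $i\to k$ has $a_j-a_l<d$, so $\tau A(-h-\eta)\to\mu SE_{ki}$ as $h\to\infty$. Therefore
\[
(\Id+\mu SE_{ki},\ \Id+SE_{ki})\in\cS .
\]
Append a step $s\in\delta\Z$, multiply by $e^{-sa_o}$, and take $S=\zeta e^{-s(a_k-a_o)}$. The pair becomes
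\[
\big(e^{-sa_o}e^{sD}+\mu\zeta E_{ki},\ \ e^{-sa_o}e^{sD}+\zeta E_{ki}\big).
\]
Let $s\to+\infty$ if $o=K$, and $s\to-\infty$ if $o=1$.
\end{proof}

The matrix $R_o$ carries the states $o,i$ to $o,k$. To use it again we must return to a pair of states containing $i$ without mixing the two hypotheses.

\begin{lemma}\label{L4}
For each $o\in O$ there are $o'\in O$ and a sequence of matrices $B=e^{\tau A}e^{sD}e^{\tau A}$, with $s\in\delta\Z$ and $\tau\to0$, along which
\begin{equation}\label{cross}
\frac{B_{o'o}\,B_{ik}}{B_{o'k}\,B_{io}}\quad\text{tends to $0$ or to $\infty$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $n(l,j)$ be the least number of jumps from $l$ to $j$. As $\tau\to0$ we have $(e^{\tau A})_{jl}\asymp\tau^{n(l,j)}$, where $\asymp$ means that the ratio stays between positive constants. Fix $\sigma$ with $0<|\sigma|(a_K-a_1)<1$, and let $\tau\to0$ through values for which $s=\sigma\log\tau\in\delta\Z$. Then $B_{jl}\asymp\tau^{F(l,j)}$, where
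\[
F(l,j)=\min_r\,\{n(l,r)+n(r,j)+\sigma a_r\}=n(l,j)+\sigma\,\bar a(l,j).
\]
Here $\bar a(l,j)$ is the lowest level on any shortest path from $l$ to $j$ if $\sigma>0$, and the highest such level if $\sigma<0$. End points are included.

Put $G(j)=F(k,j)-F(o,j)$. The ratio in \eqref{cross} is $\asymp\tau^{G(i)-G(o')}$, so we need $o'\in O$ with $G(o')\ne G(i)$. There are three cases. The congruences are modulo $1$.
\begin{align*}
&k\ne K,\ o=K,\ \text{take }\sigma>0:&G(K)-G(1)&\equiv\sigma\,(\bar a(k,K)-a_K);\\
&k\ne K,\ o=1,\ \text{take }\sigma<0:&G(1)-G(K)&\equiv\sigma\,(\bar a(k,1)-a_1);\\
&k=K,\ o=1,\ \text{take }\sigma<0:&G(1)-G(i)&\equiv\sigma\,(\bar a(1,i)-a_1).
\end{align*}
The right sides have absolute value less than $1$. They are nonzero because, respectively,
\[
\bar a(k,K)\le a_k<a_K,\qquad\bar a(k,1)\ge a_k>a_1,\qquad\bar a(1,i)\ge a_i>a_1 .
\]
The last inequality uses $(i,k)\ne(1,K)$. In the first two cases $O=\{1,K\}$ and $G(1)\ne G(K)$, so one of these two numbers differs from $G(i)$. In the third case take $o'=1$.
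\end{proof}

Fix $o_0\in O$ with $o_0\ne i$: take $o_0=1$ if $i\ne1$, and $o_0=K$ otherwise.

\begin{lemma}\label{L5}
For every $n\ge1$ there are $o\in O$ and an ordering $(j,j')$ of $\{o,k\}$ such that, for all $\zeta>0$,
\begin{equation}\label{pair}
\big(E_{jo_0}+q^n\zeta E_{j'i},\ \ E_{jo_0}+\zeta E_{j'i}\big)\in\cS .
\end{equation}
\end{lemma}

\begin{proof}
For $n=1$ this is Lemma \ref{L3} with $o=o_0$. Assume \eqref{pair} for $n$, and take $o'$ and $B$ from Lemma \ref{L4}. Multiply \eqref{pair} on the left by $(B,B)$ and then by $(R_{o'}(\mu\zeta'),R_{o'}(\zeta'))$. The product belongs to $\cS_{3\tau}$. Both of its members vanish outside rows $o',k$ and columns $o_0,i$. In these rows and columns the second member is
\begin{equation}\label{two}
\begin{pmatrix}B_{o'j}&\zeta B_{o'j'}\\ \zeta'B_{ij}&\zeta\zeta'B_{ij'}\end{pmatrix}.
\end{equation}
The first member is obtained from it by multiplying the second column by $q^n$ and the second row by $\mu$.

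By \eqref{cross}, $X=B_{o'j}B_{ij'}/(B_{o'j'}B_{ij})$ tends to $\infty$ or to $0$. By choosing $\zeta$, $\zeta'$ and a common scalar factor, we can turn \eqref{two} into any positive matrix with the same cross ratio $X$. Let $\zeta''>0$ be given.

If $X\to\infty$, take $\mu=q$ and turn \eqref{two} into
\[
\begin{pmatrix}1&\zeta''X^{-1/2}\\X^{-1/2}&\zeta''\end{pmatrix}.
\]
The limit is the pair \eqref{pair} for $n+1$, with parameter $\zeta''$ and ordering $(o',k)$.

If $X\to0$, take $\mu=1/q$, turn \eqref{two} into
\[
\begin{pmatrix}X^{1/2}&\zeta''\\1&\zeta''X^{1/2}\end{pmatrix},
\]
and multiply the first member by $q$. The limit is the pair \eqref{pair} for $n+1$, with parameter $\zeta''$ and ordering $(k,o')$.

In both cases the limit lies in every $\cS_T$, because $\tau\to0$.
\end{proof}

Now fix $t>0$ and $0<\varepsilon<1/4$. Say that a pair of nonnegative matrices \emph{separates} if there are $j\ne j'$ such that every column of the first matrix has more than the fraction $1-\varepsilon$ of its sum in row $j'$, and every column of the second has more than that fraction in row $j$. This is an open condition. If the two matrices are applied to any two probability vectors, the normalized results are at distance at least $2-4\varepsilon$.

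In \eqref{pair} take $\zeta=q^{-n/2}$, and multiply both members on the right by $e^{tA}$. All entries of $e^{tA}$ are positive, so the resulting pair separates when $n$ is large. Approximate \eqref{pair} by means of an admissible record of small duration $T$, and precede this record by a plateau of duration $t-T$. We obtain an admissible record $g$ on $[0,t]$, with $g(0)=0$, for which $(\Psi_g,\Psi_{[g]})$ separates.

Replace the steps of $g$ and $[g]$ by linear ramps over the same short intervals, keeping the end values. This gives continuous records $g_1,g_2$ with $|g_1-g_2|\le\delta/4$. By \eqref{cont}, $(\Psi_{g_1},\Psi_{g_2})$ separates if the ramps are short enough. Since $\delta$ was arbitrary, part (a) follows.

For part (b) take $t=1$. If $\sup|y-g_1|<\eta<\delta/4$, then $[y]=[g]$ off the ramps and at both ends. By \eqref{cont} we can therefore fix the ramps and $\eta>0$ so that $(\Psi_y,\Psi_{[y]})$ separates for every record $y$ with $\sup|y-g_1|<\eta$.

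For the observed process consider the events
\[
H_n=\Big\{\sup_{0\le r\le1}\big|\,y(2n+1+r)-[y(2n)]-g_1(r)\,\big|<\eta\Big\}.
\]
Condition on $x$ and $w$ up to time $2n$. With probability at least $\exp(-2\max_j\nu_j)$ the signal is constant on $[2n,2n+2]$. In that case $H_n$ occurs if the Brownian increment on this interval stays within $\eta/2$ of a certain continuous function vanishing at the left end. This function depends only on $x(2n)$ and on $y(2n)-[y(2n)]\in[-\delta/2,\delta/2]$. Taking it linear on $[2n,2n+1]$, we see that it ranges over a compact set. Wiener measure has full support, so the conditional probability of $H_n$ is bounded below by a positive constant.

By L\'evy's conditional Borel--Cantelli lemma, almost surely infinitely many $H_n$ occur. On $H_n$ the exact and the rounded filter are at distance at least $2-4\varepsilon$ at time $2n+2$, whatever their values at time $2n+1$. Letting $\varepsilon\to0$ along a sequence proves (b). \qed

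\sect{V}{Signals with two-way jumps}

We prove Theorem \ref{T3}. Let $U$ retain the entries of $A$ that belong to upward jumps of length $\Delta$, with zeros elsewhere. Define $V$ in the same way for downward jumps, and put $L=U+V$. Since jumps are two-way, $L$ is block diagonal. Its blocks correspond to the connected components of the graph of longest jumps, and each is irreducible or is a single zero. Let $r_j$ be the Perron root of the block containing $j$, and let $r_*=\max_jr_j>0$. We show that
\begin{equation}\label{nec}
\text{uniform continuity of $p(t;\cdot)$ for some $t>0$ implies }r_1=r_K=r_* .
\end{equation}

Fix $S,\eta>0$ and put $q=e^{\eta\Delta}$. Take a record with end values $0$ and with $2n$ plateaus, alternately at $-(h+\eta)$ and $h+\eta$, each of duration $Se^{-h\Delta}/n$. As $h\to\infty$ its matrix tends to $(e^{qSV/n}e^{qSU/n})^n$, and this tends to $e^{qSL}$ as $n\to\infty$. The record with the same durations and heights $\mp h$ is at distance $\eta$ from the first, and gives $e^{SL}$.

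Precede both records by a plateau at $0$ filling the rest of $[0,t]$. Follow both by a step of size $\sigma S$, and replace all steps by short ramps. We obtain continuous records, at distance at most $\eta$, whose filters are as close as we please to the normalizations of
\[
e^{\sigma SD}e^{SL}u\qquad\text{and}\qquad e^{\sigma SD}e^{qSL}u,\qquad\text{where }u=e^{tA}p(0).
\]
Compare $u$ with a positive Perron vector in each block. As $S\to\infty$, the $j$-th entries of these two vectors are $\asymp e^{S(\sigma a_j+r_j)}$ and $\asymp e^{S(\sigma a_j+qr_j)}$.

Suppose that $r_K<r_*$. Then
\[
\sigma_0=\max_{j<K}\frac{r_j-r_K}{a_K-a_j}>0 .
\]
Take $\sigma_0<\sigma<q\sigma_0$. As $S\to\infty$, the probability of state $K$ tends to $1$ for the first vector and to $0$ for the second. Since $\eta$ was arbitrary, $p(t;\cdot)$ is not uniformly continuous. The case $r_1<r_*$ is symmetric, and \eqref{nec} is proved.

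The levels of each component form a progression with difference $\Delta$. So there is a ladder exactly when only one component has more than one state, and this component contains both $1$ and $K$. If there is no ladder, some component with more than one state omits $1$ or $K$. The rates for which its Perron root exceeds those of all other components form a nonempty open set, and on this set $r_1=r_K=r_*$ fails.

Finally, let $1$ and $K$ lie in different components. Multiplying the rates of the longest jumps in the component of $1$ by a common factor multiplies $r_1$ by that factor and leaves $r_K$ unchanged. Hence $r_1=r_K>0$ only on a null set of rates. \qed

\sect{VI}{Examples}

\emph{The random telegraph signal.} Let the levels be $-1$ and $1$ and let both rates be $\nu$. Restoring $\beta$, the logarithmic odds $\ell=\log(p_2/p_1)$ satisfy
\[
\ell(t)=\ell(0)+2\beta^{-2}\big(y(t)-y(0)\big)-2\nu\int_0^t\sinh\ell(s)\,ds .
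\]
The usual argument for a scalar equation with monotone drift gives an explicit constant here. The function $h(s)=\exp(-2\nu\int_s^t\cosh\ell\,dr)$ increases to $1$, and the derivative of $\ell(t)$ in the direction $z$ is
\[
2\beta^{-2}\Big[h(0)\big(z(t)-z(0)\big)+\int_0^t\big(z(t)-z(s)\big)\,dh(s)\Big].
\]
Since $p_2-p_1=\tanh(\ell/2)$, rounding changes $p(t)$ by at most $\delta/\beta^2$, for all $t$ and $\nu$.

The unnormalized filter behaves quite differently. Let $\beta=1$, and let a record with end values $0$ alternate more and more rapidly between $R$ and $-R$, with equal durations. Then $\Psi_y(0,t)$ tends to $\exp\{t(A(R)+A(-R))/2\}$, and
\begin{equation}\label{double}
\|\psi(t;y)\|\to\exp\{t(\nu\cosh2R-\nu-\tfrac12)\}.
\end{equation}
So on the records bounded by $R$, the Lipschitz constant of $\psi$ is at least doubly exponential in $R$, while that of $p$ stays bounded.

\medskip
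\emph{Three levels.} Let the signal jump, in both directions, between neighboring levels only. With levels $0,1,2$, Theorem \ref{T1} applies. With levels $0,1,2+\varepsilon$, for any $\varepsilon>0$, Theorem \ref{T2} applies. If jumps in both directions between $0$ and $2+\varepsilon$ are then added, at any positive rates, Theorem \ref{T1} applies again.

\medskip
\emph{Vector observations.} Let all rates be positive, and let the levels be distinct vectors that do not lie on one line. The filter is given by \eqref{def}, with $e^{\eta D}={\rm diag}(e^{\langle\eta,a_j\rangle})$ and with $|a_j|^2$ in place of $a_j^2$. It is not uniformly continuous for any $t>0$.

To see this, run the oscillation of Section V in a direction in which the levels have distinct projections. Then $r_j>0$ for the two extreme states and $r_j=0$ for the others. The convex hull of the levels has a third vertex. Take the final step in a direction in which that vertex has the strictly largest projection. The proof of \eqref{nec} now applies with that vertex in place of $K$. Thus Theorem \ref{T1} depends on the observation being scalar.

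\sect{VII}{Remarks}

The filter is due to Wonham \cite{W}. The linear equation for $\psi$ and the product rule for its transition matrices are taken from Zakai \cite{Z}. (The term $-a_j^2/2$ in $A$ is printed with the opposite sign in equation (10) there.) Two passages of \cite{Z} suggested our question. Its Section V considers a digital realization of the filter, and its Section II passes to a limit by bounding an exponent linearly in the oscillation of $y$. By \eqref{double}, no bound of that form holds for the limiting likelihood. Theorem \ref{T1} shows that, given a ladder, the oscillation of an \emph{error} in $y$ does control the normalized filter linearly.

Continuity in the observed path goes back to Clark \cite{C}; see also Davis \cite{D} and Clark and Crisan \cite{CC}. Crisan, Diehl, Friz and Oberhauser \cite{CDFO} treat correlated noise by rough paths. These results give continuity, or a local Lipschitz bound, on a fixed time interval. Bounds uniform in time were obtained by Chigansky and van Handel \cite{CvH} for errors in the model, and by Cohen and Fausti \cite{CF} for approximate filter equations. Both papers assume that all rates are positive. Their approximation bounds hold in the mean or, in \cite{CF}, pathwise when the $dy$ term of the equation is reproduced exactly. For a scalar observation and distinct levels, Theorem \ref{T1} covers all such signals, allows an arbitrary bounded error in the record, and has one constant for all records and times. We know of no earlier bound of this kind for general $K$, and of no earlier necessary condition.

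Our results do not follow from forgetting of the initial distribution alone. By Baxendale, Chigansky and Liptser \cite{BCL}, the filter of every irreducible signal forgets it exponentially fast, almost surely, and this includes the filters of Theorem \ref{T2}.

Contraction of positive matrices was brought to filter stability by Atar and Zeitouni \cite{AZ}. The weighted seminorm in Lemma \ref{L2} adapts Hairer and Mattingly's proof of Harris' theorem \cite{HM}. Limits of short, large inputs, as in Sections IV and V, are a standard device of geometric control \cite{JK}. The right side of \eqref{main} is a fading memory weight of the kind used by Boyd and Chua \cite{BC}.

The classification is complete when the differences of the levels are distinct. When lengths are repeated, some signals with one-way jumps fall under none of the three theorems, and for two-way jumps without a ladder Theorem \ref{T3} does not decide every individual choice of rates. We have not tried to make $C$ and $\gamma$ sharp. Theorem \ref{T2}(b) gives no useful estimate of how often the failures occur, and they may be very rare.

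\end{document}
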